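# One moment bound for spectral clustering under the high-dimensional stochastic blockmodel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering looks for communities in a network by running $k$-means on eigenvectors of the normalized graph Laplacian. Rohe, Chatterjee and Yu [*Ann. Statist.* **39** (2011) 1878–1915] proved that these eigenvectors converge under the latent space model. They also bounded the number of misclustered nodes under a Stochastic Blockmodel whose number of blocks may grow.

This paper gives a short, self-contained proof of both results. The only probabilistic estimate is one moment bound, which controls the edges and the degrees together. No concentration inequality, covering argument or perturbation theorem is quoted. The proof gives the original statements in full, with their almost sure little-$o$ rates, and needs the minimum expected degree to be only a constant multiple of $\log n$.

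## 1. Introduction

A network records which members of a system interact, and an analyst often wants to divide those members into communities. Spectral clustering is a standard tool for this task. Rohe, Chatterjee and Yu (2011), abbreviated RCY below, gave it a statistical guarantee that lets the number of communities grow with the network. The purpose of this paper is to prove their guarantee with as little machinery as possible.

### 1.1. Spectral clustering

Let $W\in\{0,1\}^{n\times n}$ be the adjacency matrix of an undirected graph without loops on $n\ge2$ nodes. Define the diagonal matrix $D$ and the normalized graph Laplacian $L$ by

$$
D_{ii}=\sum_j W_{ij},\qquad L=D^{-1/2}WD^{-1/2}. \tag{1.1}
$$

An isolated node is given a zero row and column in $L$.

> **Spectral clustering into $k$ clusters**
>
> 1. Let the columns of $X\in\mathbb R^{n\times k}$ be orthonormal eigenvectors of $L$ for its $k$ eigenvalues of greatest absolute value.
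> 2. Apply $k$-means to the rows of $X$. That is, let $C$ minimize $\|X-C\|_F$ among $n\times k$ matrices with at most $k$ distinct rows.
> 3. Group the nodes by their centroids $c_1,\dots,c_n$, the rows of $C$.

Ties may be broken arbitrarily. As in RCY, step 2 refers to a global minimum.

### 1.2. Statistical estimation

RCY compare $L^2$ with its population version entry by entry. They apply Hoeffding's inequality to the degrees and to weighted counts of common neighbors, and they treat diagonal and off-diagonal entries separately. Weyl's inequality and the theorem of Davis and Kahan (1970) then carry the estimate over to the eigenvectors.

The argument that is now standard works in the spectral norm. It bounds the degrees with a scalar Chernoff inequality and the edges with a matrix concentration inequality [Oliveira (2009), Chung and Radcliffe (2011)]. It then applies a subspace perturbation bound [Qin and Rohe (2013), Yu, Wang and Samworth (2015)]. This is brief on the page because the matrix inequality is quoted. Even the elementary treatment of such inequalities in Tropp (2015a) needs symmetrization and a matrix Khintchine inequality. For dense graphs, Hoeffding's inequality and a covering of the sphere can replace the matrix inequality [Vershynin (2018), Chapter 4], but the degrees still need their own bound. Lei and Rinaldo (2015) obtain sharper results for the adjacency matrix through a longer combinatorial argument.

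This paper uses the trace method of Wigner (1958) and Füredi and Komlós (1981), including its classical distinction between first and repeated uses of an edge. Chung, Lu and Vu (2003), Chung and Horn (2007) and Lu and Peng (2013) applied that method to normalized Laplacians. Its main cost is usually an enumeration of the possible shapes of a closed walk. Two choices shorten it here.

1. The degree fluctuations are placed on the diagonal of the noise matrix, so they need no separate estimate.
2. The steps of a walk are weighted so that the choices at every step have small total weight. The sum over walks is then taken one step at a time, with no enumeration of shapes.

The first choice rests on the familiar expression of a Laplacian as a sum over edges [Bryc, Dembo and Jiang (2006), Tropp (2015b)]. The linear algebra that follows is known in substance. It is proved in full and credited where it appears.

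Section 2 treats the latent space model and Section 3 treats the Stochastic Blockmodel. Theorems 2.1, 2.2 and 3.1 each give a finite sample bound in part (a). Part (b) is the theorem of RCY with the same number. Section 4 compares the available proofs, and the appendices contain the arguments.

### 1.3. Preliminaries

Write $\|\cdot\|$ for the spectral norm of a matrix or the Euclidean norm of a vector, and $\|\cdot\|_F$ for the Frobenius norm. Following RCY, the latent positions are held fixed. The latent space model [Hoff, Raftery and Handcock (2002)] then enters only through the following property.

**Definition 1.** The graph follows a *latent space model* with symmetric population matrix $\mathscr W\in[0,1]^{n\times n}$ if the variables $W_{ij}$, $i<j$, are independent with means $\mathscr W_{ij}$.

**Definition 2.** It follows the *Stochastic Blockmodel* [Holland, Laskey and Leinhardt (1983)] if, in addition, $\mathscr W=ZBZ^T$. Here $Z\in\{0,1\}^{n\times k}$ is the membership matrix of a partition into $k$ nonempty blocks, and $B\in[0,1]^{k\times k}$ is symmetric and invertible.

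The diagonal of $\mathscr W$ is left free. This covers both $\mathscr W=\mathbb EW$, whose diagonal vanishes, and $\mathscr W=ZBZ^T$, whose diagonal need not. Define $\mathscr D$ and $\mathscr L$ from $\mathscr W$ as in (1.1), and put

$$
d_i=\mathscr D_{ii},\qquad d=\min_i d_i>0,\qquad \tau=d/n\le1 .
$$

All of these objects may depend on $n$. Almost sure statements hold for any joint distribution of the graphs of different sizes.

Eigenvectors are compared after the alignment used in RCY. Given $X,\mathscr X\in\mathbb R^{n\times k}$ with orthonormal columns, take a singular value decomposition $\mathscr X^TX=U\Sigma V^T$ and set $O=UV^T$. The singular values lie in $[0,1]$, so

$$
\|X-\mathscr XO\|_F^2=2k-2\operatorname{tr}\Sigma\le 2k-2\operatorname{tr}\Sigma^2=2\bigl(k-\|\mathscr X^TX\|_F^2\bigr). \tag{1.2}
$$

## 2. Consistency under the latent space model

For a pair $e=\{i,j\}$ of distinct nodes, write $\mathscr W_e=\mathscr W_{ij}$ and $\xi_e=W_{ij}-\mathscr W_{ij}$. Define the symmetric matrix $K$ by

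$$
K_{ij}=\frac1{\sqrt{d_id_j}}\sum_{e\,\supseteq\,\{i,j\}}\xi_e . \tag{2.1}
$$

When $i\ne j$, the sum is the fluctuation of one edge. When $i=j$, it is the fluctuation of the degree of node $i$. A bound on $\|K\|$ therefore controls both.

**Lemma 2.1.** *For every even integer $m$ with $2\le m\le d$,*

$$
\mathbb E\|K\|^m\le n\bigl(4\sqrt{m/d}\bigr)^m .
$$

Taking $m$ of order $\log n$ gives the next theorem.

**Theorem 2.1.** *Let $W$ follow a latent space model.*

(a) *If $d\ge2500\log n$, there is an event $\Omega_n$ of probability at least $1-n^{-2}$ on which*

$$
\|L-\mathscr L\|\le100\sqrt{\frac{\log n}{n\tau}}
\qquad\text{and}\qquad
\|L^2-\mathscr L^2\|_F\le\varepsilon_n:=\frac{250\sqrt{\log n}}{\tau\sqrt n}. \tag{2.2}
$$

(b) *If $\tau^2\log n>2$ for all large $n$, then*

$$
\|L^2-\mathscr L^2\|_F=o\Bigl(\frac{\log n}{\tau^2\sqrt n}\Bigr)\qquad\text{a.s.}
$$

Appendix A proves Lemma 2.1 and Theorem 2.1. Up to constants, the first inequality in (2.2) is due to Oliveira (2009). Everything after Theorem 2.1 is deterministic.

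To select eigenvectors, fix an interval $S=S_n\subset\mathbb R$. Let the orthonormal columns of $X$ be eigenvectors of $L$ for all eigenvalues, counted with multiplicity, whose squares lie in $S$. Define $\mathscr X$ from $\mathscr L$ in the same way. With $\ell$ ranging over the eigenvalues of $\mathscr L^2$, set

$$
\delta=\inf\{|\ell-s|:\ell\notin S,\ s\in S\},\qquad
\delta'=\inf\{|\ell-s|:\ell\in S,\ s\notin S\}.
$$

**Theorem 2.2.** *Let $W$ follow a latent space model.*

(a) *Suppose $d\ge2500\log n$ and $\varepsilon_n<\min\{\delta,\delta'\}$. On $\Omega_n$, the matrices $X$ and $\mathscr X$ have equally many columns, and $\|X-\mathscr XO\|_F\le\sqrt2\,\varepsilon_n/\delta$.*

(b) *Suppose $\tau^2\log n>2$ for all large $n$, and $n^{-1/2}(\log n)^2=O(\min\{\delta,\delta'\})$. Almost surely, $X$ and $\mathscr X$ eventually have equally many columns, and*

$$
\|X-\mathscr XO\|_F=o\Bigl(\frac{\log n}{\delta\tau^2\sqrt n}\Bigr).
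$$

The proof is in Appendix B. A single identity gives both the equality of dimensions and the error bound.

## 3. The Stochastic Blockmodel

In this section, $X$ is the matrix from step 1 of the algorithm. The orthonormal columns of $\mathscr X$ are eigenvectors of $\mathscr L$ for all its nonzero eigenvalues, and $\lambda$ is the smallest absolute value of those eigenvalues. Let $P$ be the size of the largest block and let $z_i$ be row $i$ of $Z$. The following fact from RCY shows that $\mathscr X$ determines the blocks.

**Lemma 3.1.** *The matrix $\mathscr L$ has rank $k$, and $\mathscr X=Z\mu$ for some $\mu\in\mathbb R^{k\times k}$. Any two rows of $\mu$ are at distance at least $\sqrt{2/P}$.*

A centroid $c_i$ at distance less than $1/\sqrt{2P}$ from $z_i\mu O$ is thus closer to that point than to the population centroid of any other block. This is the reason for the definition adopted by RCY.

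**Definition 3.** The set of *misclustered* nodes is

$$
\mathscr M=\bigl\{i:\|c_i-z_i\mu O\|\ge1/\sqrt{2P}\bigr\}.
$$

**Theorem 3.1.** *Let $W$ follow a Stochastic Blockmodel with $k=k_n$ blocks.*

(a) *If $d\ge2500\log n$, then on $\Omega_n$, with $c=800^2$,*

$$
|\mathscr M|\le c\,\frac{Pk\log n}{\lambda^2\tau n}\le c\,\frac{P\log n}{\lambda^4\tau^2n}. \tag{3.1}
$$

(b) *If $\tau^2\log n>2$ for all large $n$, then*

$$
|\mathscr M|=o\Bigl(\frac{P(\log n)^2}{\lambda^4\tau^4n}\Bigr)\qquad\text{a.s.}
$$

Appendix C proves Lemma 3.1 and Theorem 3.1, without using Theorem 2.2. RCY also assume $n^{-1/2}(\log n)^2=O(\lambda^2)$ in part (b). That assumption is not needed.

**Example.** Take $k\ge2$ blocks of equal size, with edge probability $p+r$ within blocks and $r$ between blocks, where $p>0$. Then $Pk=n$ and $\tau=r+p/k$. The nonzero eigenvalues of $\mathscr L=\mathscr W/(n\tau)$ are $1$ and $\lambda=p/(k\tau)$. If $n\tau\ge2500\log n$, then (3.1) gives

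$$
|\mathscr M|=O(k^2\tau p^{-2}\log n)\qquad\text{a.s.}
$$

For fixed $p$ and $r$ this is $O(k^2\log n)$, the rate of Qin and Rohe (2013). The corresponding bound in RCY is $o(k^3(\log n)^2)$.

## 4. Discussion

The table lists what each route to the misclustering bound requires before the $k$-means step, which all three share.

| Step | RCY | Standard spectral norm proof | This paper |
|---|---|---|---|
| Edges | Hoeffding's inequality for common neighbors, with the diagonal treated separately | Matrix concentration inequality | Lemma 2.1 |
| Degrees | Hoeffding's inequality and a union bound | Chernoff's inequality and a union bound | Read from the diagonal of $K$ |
| Eigenvectors | Squaring, Weyl and Davis–Kahan | Subspace perturbation bound | A dimension count |

The contribution is the proof, since rates of this kind were already available from Oliveira (2009) and Qin and Rohe (2013). Beyond basic linear algebra, it uses only Markov's inequality and the Borel–Cantelli lemma. The price is a set of large constants. The argument also keeps the factor $\sqrt{\log n}$ in (2.2), which finer walk counts remove under further assumptions [Lu and Peng (2013)].

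## Appendix A: Proof of Theorem 2.1

**Proof of Lemma 2.1.** A *walk* is a sequence $i_0,e_1,i_1,\dots,e_m,i_m$ in which each pair $e_t$ contains both $i_{t-1}$ and $i_t$. At each step it chooses a pair containing the current node, and then either crosses that pair or stays put. Since $m$ is even, (2.1) gives

$$
\|K\|^m\le\operatorname{tr}K^m=\sum_{\text{walks with }i_m=i_0}\ \prod_{t=1}^m\frac{\xi_{e_t}}{d_{i_{t-1}}}. \tag{A.1}
$$

Call step $t$ *new* if $e_t\notin\{e_1,\dots,e_{t-1}\}$, and *old* otherwise. With $\theta=\sqrt{m/d}\le1$, give it the weight

$$
w_t=\begin{cases}\theta\,\mathscr W_{e_t},&\text{if step }t\text{ is new},\\ 1/\theta,&\text{if step }t\text{ is old}.\end{cases}
$$

Every walk satisfies

$$
\Bigl|\mathbb E\prod_{t=1}^m\xi_{e_t}\Bigr|\le\prod_{t=1}^m w_t. \tag{A.2}
$$

Indeed, if some pair is used exactly once, the left side is zero by independence. Otherwise the left side is at most $\prod_{t\text{ new}}\mathscr W_{e_t}$, because $|\mathbb E\xi_e^q|\le\mathbb E\xi_e^2\le\mathscr W_e$ for $q\ge2$. In that case there are at least as many old steps as new ones, so the powers of $\theta$ on the right multiply to at least one.

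Now fix the first $t-1$ steps, ending at node $i$. The unused pairs containing $i$ have total weight at most $\theta d_i$. The used ones have total weight at most $m/\theta$. Each pair offers two choices of $i_t$, so

$$
\sum_{e_t,\,i_t}\frac{w_t}{d_i}\le2\Bigl(\theta+\frac m{\theta d}\Bigr)=4\theta. \tag{A.3}
$$

Take expectations in (A.1), apply (A.2), and drop the restriction $i_m=i_0$. Use (A.3) to sum over step $m$, then step $m-1$, and so on. There are $n$ choices of $i_0$, so the total is at most $n(4\theta)^m$. $\square$

**Proof of Theorem 2.1.** (a) The inequalities $n\ge d\ge2500\log n$ force $\log n>2$. Hence there is an even $m\in[3\log n,4\log n]$, and $m\le d$. Let

$$
\Omega_n=\bigl\{\|K\|\le12\sqrt{m/d}\bigr\}.
$$

By Lemma 2.1 and Markov's inequality, $\mathbb P(\Omega_n^c)\le n3^{-m}\le n^{-2}$. Work on $\Omega_n$, where

$$
\kappa:=\|K\|+\frac1d\le25\sqrt{\frac{\log n}d}\le\frac12 .
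$$

The diagonal of $K$ controls the degrees:

$$
\Bigl|\frac{D_{ii}}{d_i}-1\Bigr|=\Bigl|K_{ii}-\frac{\mathscr W_{ii}}{d_i}\Bigr|\le\kappa. \tag{A.4}
$$

Next, rescale as in Oliveira (2009). Put $G=D^{1/2}\mathscr D^{-1/2}$, so that

$$
GLG-\mathscr L=\mathscr D^{-1/2}(W-\mathscr W)\mathscr D^{-1/2}.
$$

This matrix differs from $K$ only on the diagonal, and there by at most $\kappa$. Its norm is therefore at most $2\kappa$.

By (A.4), $1/2\le G_{ii}\le2$ and $|1-G_{ii}|\le\kappa/(1+G_{ii})\le2\kappa/3$. Also $\|L\|\le1$, because $L$ is symmetric and similar to the stochastic matrix $D^{-1}W$. Thus

$$
\|L-GLG\|=\|(I-G)L+GL(I-G)\|\le2\kappa .
$$

Together these give $\|L-\mathscr L\|\le4\kappa$, which proves the first bound in (2.2).

For the second bound, note that

$$
\|\mathscr L\|_F^2=\sum_{i,j}\frac{\mathscr W_{ij}^2}{d_id_j}\le\frac1d\sum_i\sum_j\frac{\mathscr W_{ij}}{d_i}=\frac1\tau. \tag{A.5}
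$$

The same calculation gives $\|L\|_F^2\le2/\tau$, since $D_{ii}\ge d/2$. From $L^2-\mathscr L^2=(L-\mathscr L)L+\mathscr L(L-\mathscr L)$, it follows that

$$
\|L^2-\mathscr L^2\|_F\le\|L-\mathscr L\|\,\bigl(\|L\|_F+\|\mathscr L\|_F\bigr)\le100\sqrt{\frac{\log n}{n\tau}}\cdot\frac{\sqrt2+1}{\sqrt\tau}\le\varepsilon_n .
$$

(b) Eventually $d>n\sqrt{2/\log n}\ge2500\log n$. By the Borel–Cantelli lemma, almost surely $\Omega_n$ occurs for all large $n$. The ratio of $\varepsilon_n$ to $\log n/(\tau^2\sqrt n)$ is $250\tau/\sqrt{\log n}$, which tends to zero. $\square$

## Appendix B: Proof of Theorem 2.2

(a) Extend the columns of $X$ and $\mathscr X$ to orthonormal eigenbases, with $Lu_i=\alpha_iu_i$ and $\mathscr Lv_j=\beta_jv_j$. Put $\pi_{ij}=(u_i^Tv_j)^2$. Every row and column of $(\pi_{ij})$ sums to one. Because $u_i^T(L^2-\mathscr L^2)v_j=(\alpha_i^2-\beta_j^2)\,u_i^Tv_j$,

$$
\sum_{i,j}(\alpha_i^2-\beta_j^2)^2\pi_{ij}=\|L^2-\mathscr L^2\|_F^2\le\varepsilon_n^2. \tag{B.1}
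$$

The equality is the one used by Hoffman and Wielandt (1953).

Let $J=\{i:\alpha_i^2\in S\}$ and $\mathscr J=\{j:\beta_j^2\in S\}$. By (B.1) and the definitions of $\delta$ and $\delta'$,

$$
a:=\sum_{i\in J,\ j\notin\mathscr J}\pi_{ij}\le\frac{\varepsilon_n^2}{\delta^2}<1,
\qquad
b:=\sum_{i\notin J,\ j\in\mathscr J}\pi_{ij}\le\frac{\varepsilon_n^2}{(\delta')^2}<1 .
$$

Summing $\pi_{ij}$ over $J\times\mathscr J$, first by rows and then by columns, gives

$$
|J|-a=\|\mathscr X^TX\|_F^2=|\mathscr J|-b .
$$

Since $a,b\in[0,1)$, the integers $|J|$ and $|\mathscr J|$ are equal. Inequality (1.2) now gives $\|X-\mathscr XO\|_F^2\le2a\le2\varepsilon_n^2/\delta^2$.

(b) The assumption on $\tau$ gives $\varepsilon_n=O(n^{-1/2}\log n)=o(\min\{\delta,\delta'\})$. The proof of Theorem 2.1(b) shows that eventually $d\ge2500\log n$ and, almost surely, $\Omega_n$ occurs. So part (a) applies for all large $n$. The claim follows from $\varepsilon_n=o(\log n/(\tau^2\sqrt n))$. $\square$

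## Appendix C: Stochastic Blockmodel

**Proof of Lemma 3.1.** The matrices $B$ and $\mathscr D$ are invertible and $Z$ has rank $k$, so $\mathscr L$ has rank $k$. Nodes in one block have equal rows in $\mathscr W$, and hence in $\mathscr L$. Every vector in the range of $\mathscr L$ is therefore constant on blocks, which gives $\mathscr X=Z\mu$.

Since $\mu$ is square, $\mu^TZ^TZ\mu=I$ implies $\mu\mu^T=(Z^TZ)^{-1}$. The matrix $Z^TZ$ is diagonal and lists the block sizes. Thus the rows of $\mu$ are orthogonal, with squared lengths at least $1/P$. $\square$

**Proof of Theorem 3.1.** (a) The first step is a standard low-rank argument; compare McSherry (2001) and Lemma 5.1 of Lei and Rinaldo (2015). Put $\Delta=\|L-\mathscr L\|$ and $Q=I-XX^T$. Order the eigenvalues of $L$ so that $|\alpha_1|\ge\dots\ge|\alpha_n|$.

If $k<n$, the span of the first $k+1$ eigenvectors of $L$ contains a unit vector $x$ with $\mathscr Lx=0$, because $\mathscr L$ has rank $k$. Then

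$$
\|QL\|=|\alpha_{k+1}|\le\|Lx\|=\|(L-\mathscr L)x\|\le\Delta .
$$

If $k=n$, then $Q=0$. In either case $\|Q\mathscr L\|\le2\Delta$. Each column $v$ of $\mathscr X$ therefore satisfies $\lambda\|Qv\|\le\|Q\mathscr Lv\|\le2\Delta$. By (1.2),

$$
\|X-\mathscr XO\|_F^2\le2\bigl(k-\|X^T\mathscr X\|_F^2\bigr)=2\|Q\mathscr X\|_F^2\le\frac{8k\Delta^2}{\lambda^2}.
$$

The $k$-means step is that of RCY. The matrix $\mathscr XO=Z\mu O$ has at most $k$ distinct rows, so $\|X-C\|_F\le\|X-\mathscr XO\|_F$. Each misclustered node contributes at least $1/(2P)$ to $\|C-\mathscr XO\|_F^2$. With the triangle inequality, this yields

$$
|\mathscr M|\le2P\|C-\mathscr XO\|_F^2\le8P\|X-\mathscr XO\|_F^2\le\frac{64Pk\Delta^2}{\lambda^2}.
$$

Substituting (2.2) proves the first inequality in (3.1). The second holds because $k\lambda^2\le\|\mathscr L\|_F^2\le1/\tau$, by (A.5).

(b) As in Theorem 2.1(b), almost surely part (a) applies for all large $n$. The ratio of the right side of (3.1) to $P(\log n)^2/(\lambda^4\tau^4n)$ is $c\tau^2/\log n$, which tends to zero. $\square$
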